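\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tP}{\mathrm{P}}
\newcommand{\tE}{\mathrm{E}}
\newcommand{\tH}{\mathrm{H}}
\newcommand{\tI}{\mathrm{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Routing overhead in a dynamic network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a network whose links open and close as independent,
identically distributed, stationary Markov chains, with opening
probability $u$ and closing probability $d$. Its routing overhead is
the least entropy rate of a causally chosen path that joins two given
nodes by open links whenever this is possible.

Our main result is that on every topology the overhead, divided by the
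mean length of the shortest open route, is at most an explicit constant
and at least $\rho=-(1-d)\log(1-d)-d\log u$. The constant $\rho$ is
optimal whenever $u+d\le1$. Between distant nodes of $\Z^k$, throughout
the supercritical phase, it is attained asymptotically as the links
become slow. For memoryless links and distant nodes the dimension
matters. If failures are rare enough, $\rho$ is attained exactly in any
given direction with at least three non-zero coordinates. In the
supercritical square lattice it is never attained, and along the
diagonal the excess is $\exp(-d^{-1+o(1)})$ as $d\to0$.

The lower bounds hold for every protocol in which the sender knows an
open route. The upper bounds assume a controller that sees all links.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} sender that specifies the path of its packets has to
be told, again and again, of a path that works. These messages compete
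with the data for bandwidth, and one would like to know how much of the
cost is unavoidable. Ajanki and Knowles \cite{AK} computed the entropy
rate of the connection state in a linear network with Markov links, and
left more complex topologies open. On such topologies a new feature
appears. There are many routes and the sender needs only one, so most of
the connection state need not be sent at all. The unavoidable overhead
is a minimum over all ways of choosing the route.

In this paper we study that minimum for the link model of \cite{AK}.
Links are independent, and in each time step a closed link opens with
probability $u$ and an open link closes with probability $d$. Our main
result identifies
\begin{equation}\label{rho}
\rho\;:=\;(1-d)\log\frac1{1-d}+d\log\frac1u
\end{equation}
as the least possible cost per hop and time step when $u+d\le1$. No
network does better, and linear networks with many parallel links come
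arbitrarily close. The cost per hop also has an upper bound that does
not depend on the size or the degrees of the network.

We then ask whether $\rho$ is reached between distant nodes of a
supercritical lattice $\Z^k$. For slow links it is reached to leading
order, for every $k\ge2$. For memoryless links that fail rarely enough,
it is reached exactly in directions with at least three non-zero
coordinates. For memoryless links in the plane it is never reached, and
along the diagonal the excess is $\exp(-d^{-1+o(1)})$.

These results concern the information needed to know a route. They do
not cover protocols, such as flooding, in which no node knows one. Our
schemes also leave out the cost and delay of collecting the link states.

Protocol information was first studied by Gallager \cite{Gallager}, and
\cite{Andrews} lists overhead among the three main obstacles to a
capacity theory of ad hoc networks. Earlier bounds price a prescribed
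variable: the connection state \cite{AK}, the topology
\cite{Zhou,Cika}, or the positions of the nodes \cite{Bisnik}. Closest
to our question is \cite{ABOW}, where a route in a static supercritical
lattice is found with a number of link probes proportional to the
distance. We know of no earlier determination of the minimal rate. The
methods that we borrow are credited where they are used.

The paper is organised as follows. Section~\ref{sec:model} defines the
network and its routing schemes. Section~\ref{sec:cost} proves the
general bounds and their sharpness, and then treats lattices with slow
and with memoryless links. Three lemmas are proved in the appendices.

\section{The model}\label{sec:model}

A network is a countable graph, possibly with parallel links, in which
two different nodes are marked as source and destination. The state of
the link $e$ at time $t\in\N$ is $X_t(e)\in\{0,1\}$, where $1$ means
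open, and $X_t$ denotes the whole configuration. The links are
independent stationary Markov chains with
\[
\tP[X_{t+1}(e)=1\mid X_t(e)=0]=u,\qquad
\tP[X_{t+1}(e)=0\mid X_t(e)=1]=d,
\]
where $u,d\in(0,1)$. These chains are reversible. A link is open or
closed with the respective probabilities
\[
U:=\frac u{u+d},\qquad D:=\frac d{u+d}.
\]
We call the links \emph{memoryless} if $u+d=1$. In that case the
configurations $X_t$ are independent, $d=D$ and $\rho=\log(1/U)$.

Logarithms are natural, $h$ is the binary entropy function, and
$\bar d:=1-d$. The positive constants $c,C$ may change from line to
line.

\subsection{Routing schemes and their overhead}

A \emph{route} $\gamma$ is a self-avoiding path from the source to the
destination, and $|\gamma|$ is its number of links. The symbol
$\emptyset$, with $|\emptyset|=0$, reports that no route is open.

A \emph{routing scheme} is a process $\{\Gamma_t\}$ with two properties.
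\begin{itemize}
\item[(i)] $\Gamma_t$ is a route that is open at time $t$ if there is
one, and $\Gamma_t=\emptyset$ otherwise.
\item[(ii)] $\Gamma_t$ is a function of $X_1,\dots,X_t$ and of an
auxiliary random variable, the same for all $t$, that is independent of
the links.
\end{itemize}
Write $\Gamma^t:=(\Gamma_1,\dots,\Gamma_t)$. The \emph{routing overhead}
is
\[
\sR\;:=\;\inf_{\Gamma}\;\limsup_{t\to\infty}\frac1t\,\tH(\Gamma^t).
\]
This is a causal coding rate in the spirit of \cite{NG}. Any stream of
messages that determines the routes has entropy rate at least $\sR$.
Conversely, a prefix code for $\Gamma_t$ given $\Gamma^{t-1}$ comes
within one bit per time step of the rate of the scheme, without delay.

Let $L$ be the expected length of the shortest open route, the length
being $0$ when there is none. We assume that $0<L<\infty$.

\subsection{Lattice networks}

In a lattice network the graph is $\Z^k$, $k\ge2$, with nearest
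neighbour links. The source is $0$ and the destination is $nx$, where
$x\in\Z^k\setminus\{0\}$ is fixed. We write $\sR_n$ and $L_n$, and
define the asymptotic costs per hop
\[
r_-(x):=\liminf_{n\to\infty}\frac{\sR_n}{L_n},\qquad
r_+(x):=\limsup_{n\to\infty}\frac{\sR_n}{L_n}.
\]
We always assume that $U$ exceeds the percolation threshold $p_c$, which
is $1/2$ for $k=2$. There is then a unique infinite open cluster $\cC$
\cite{Grimmett}, and $\theta:=\tP[0\in\cC]>0$.

Let $|y|$ be the $\ell^1$-norm. A path is \emph{monotone} if its length
equals the distance between its ends, and \emph{oriented} if every step
increases a coordinate. Given a node $y$, list all nodes by their
distance from $y$, and let $y^*$ be the first one in $\cC$. Let $g(y,z)$
be a shortest open path from $y^*$ to $z^*$. Ties are broken by fixed
translation invariant rules. We use the following known facts.
\begin{itemize}
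\item[(P1)] For fixed $y,z$, the variables $|y^*-y|$ and $|g(y,z)|$ have
exponential tails. So does the diameter of the open cluster of $y$, if
it is set to $0$ when infinite \cite{Grimmett,AP,GM10}.
\item[(P2)] $|g(0,nx)|/n$ converges in $L^1$ to a constant
$\mu(x)\ge|x|$, by the subadditive ergodic theorem. If $k=2$ and $U$ is
close to $1$, then $\mu((1,1))=2$ \cite{GM04}.
\item[(P3)] If $U$ is below the threshold $\vec p_c$ of oriented
percolation, the probability of an open oriented path of $m$ links from
$0$ decays exponentially in $m$ \cite{AB}.
\end{itemize}
By (P1), connections through a finite cluster are negligible as
$n\to\infty$. Hence mixing and (P2) give
\begin{equation}\label{Ln}
\tP[0\leftrightarrow nx]\to\theta^2,\qquad L_n/n\to\theta^2\mu(x).
\end{equation}

\subsection{Entropies and description lengths}

We bound entropies by exhibiting descriptions: if
$\sum_ye^{-\lambda(y)}\le1$, then $\tH(Y)\le\tE\lambda(Y)$. The next
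lemma lets us pay for a description only when it is needed.

\begin{lemma}\label{lem:erg}
In a lattice network, let $Y_0$ be a discrete function of the link
processes with $\tH(Y_0)<\infty$. Let $Y_i$ be the same function of the
processes translated by $iz$, where $z\ne0$. For any events $A_j$, one
can describe $Y_0,\dots,Y_{j-1}$ on $A_j$ at the expected cost
$j\,\tP[A_j]\,\tH(Y_0)+o(j)$.
\end{lemma}

\begin{IEEEproof}
Take $\lambda(y):=-\log\tP[Y_0=y]$. By the ergodic theorem,
$j^{-1}\sum_{i<j}\lambda(Y_i)\to\tH(Y_0)$ in $L^1$. Now integrate over
$A_j$.
\end{IEEEproof}

\section{Overhead cost: entropy rate of the route}\label{sec:cost}

\subsection{Bounds for an arbitrary network}

\begin{theorem}\label{thm:bounds}
For every network and all $u,d\in(0,1)$,
\[
\rho\,L\;\le\;\sR\;\le\;\frac{h(U)}U\,L .
\]
\end{theorem}

The reason for the lower bound is that a route tells its holder that
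certain links are open. This knowledge decays at the rate $\rho$ per
link and has to be replenished. The telescoping sum below is familiar
from sequential rate distortion theory \cite{TSM}. The upper bound is an
entropy counterpart, for monotone conditions, of the compression of
decision lists in \cite{LWZ}.

\begin{IEEEproof}
Consider a scheme with $\tH(\Gamma^t)<\infty$ for all $t$. Let $\pi$ be
the law of $X_t$, and let $\nu$ be its conditional law given a value of
$\Gamma^t$ whose last entry is $\gamma$. All links of $\gamma$ are open
under $\nu$. Thus $\nu$ is the product of a point mass on these links
and a law $\nu'$ on the other links.

By causality, the conditional law of $X_{t+1}$ is $\nu P$, where $P$ is
the product transition kernel. Marking restrictions to the other links
by a prime, we get for the relative entropies
\begin{align*}
\KL(\nu\,\|\,\pi)&=|\gamma|\log\frac1U+\KL(\nu'\,\|\,\pi'),\\
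\KL(\nu P\,\|\,\pi)&=|\gamma|\Bigl(\bar d\log\frac{\bar d}U
+d\log\frac dD\Bigr)+\KL(\nu'P'\,\|\,\pi').
\end{align*}
The coefficients of $|\gamma|$ differ by $h(d)+d\log(D/U)=\rho$.
Moreover $\KL(\nu'P'\|\pi')\le\KL(\nu'\|\pi')$ by data processing.
Averaging over $\Gamma^t$ gives
\begin{equation}\label{decay}
\tI(X_t;\Gamma^t)-\tI(X_{t+1};\Gamma^t)\;\ge\;\rho\,\tE|\Gamma_t|
\;\ge\;\rho L .
\end{equation}
Therefore
\begin{align*}
\tH(\Gamma^T)
&\overset{\text{(a)}}\ge\sum_{t=1}^T
\bigl[\tI(X_t;\Gamma^t)-\tI(X_t;\Gamma^{t-1})\bigr]\\
&\overset{\text{(b)}}\ge\sum_{t=1}^T
\bigl[\tI(X_t;\Gamma^t)-\tI(X_{t+1};\Gamma^t)\bigr]
\overset{\text{(c)}}\ge T\rho L,
\end{align*}
where (a) uses
$\tH(\Gamma_t|\Gamma^{t-1})\ge\tI(X_t;\Gamma_t|\Gamma^{t-1})$; (b)
subtracts $\tI(X_{T+1};\Gamma^T)\ge0$; and (c) is \eqref{decay}.

For the upper bound, order the routes by length, and routes of equal
length by a fixed enumeration. Put $\emptyset$ last and regard it as
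always open. Let $\Gamma_t$ be the first open entry, so that
$\sR\le\tH(\Gamma_1)$. If links are open with probability $p$, then
\[
\tP_p[\Gamma_1=\gamma]=p^{|\gamma|}f_\gamma(p),
\]
where $f_\gamma(p)$ is the probability that every earlier route has a
closed link outside $\gamma$.

For an increasing event $A$ depending on finitely many links, the ratio
$\log\tP_p[A]/\log p$ is non-increasing in $p$
\cite[Theorem~2.38]{Grimmett}. The event defining $f_\gamma$ is a
decreasing limit of such events, with the roles of open and closed
exchanged. Hence, for $0<s<1$ and $p:=1-D^s$, we have
$f_\gamma(p)\ge f_\gamma(U)^s$. It follows that
\[
1=\sum_\gamma p^{|\gamma|}f_\gamma(p)
\ge\tE\bigl[(p/U)^{|\Gamma_1|}f_{\Gamma_1}(U)^{s-1}\bigr].
\]
By Jensen's inequality,
\[
\tE\log\frac1{f_{\Gamma_1}(U)}\le L\,\frac{\log(U/p)}{1-s}
\;\longrightarrow\;L\,\frac DU\log\frac1D\qquad(s\uparrow1).
\]
Adding $L\log(1/U)$ gives $\tH(\Gamma_1)\le L\,h(U)/U$.
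\end{IEEEproof}

\subsection{Sharpness of the bounds}

A single memoryless link attains the upper bound. The lower bound is
approached by the linear network when each hop has many channels.

\begin{theorem}\label{thm:sharp}
Let $u+d\le1$. Join the source to the destination by $n$ hops in series,
each consisting of $w$ parallel links. Then, with an absolute constant
$C$,
\[
\limsup_{w\to\infty}\sR\;\le\;n\rho+2\log(1+n\rho)+C .
\]
In particular, the infimum of $\sR/L$ over all finite networks equals
$\rho$.
\end{theorem}

\begin{IEEEproof}
First let $w=\infty$, and number the links of each hop by $\N$. The
scheme starts afresh every $\tau$ steps. At the start of a period it
takes in each hop the open link with the lowest odd number. This costs
$n\,h(U)/U$.

Fix sets of hops $S_1,S_2,\dots$. At a later step $t$ of the period, the
$i$th \emph{candidate} agrees with $\Gamma_{t-1}$ outside $S_i$. In each
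hop of $S_i$ it uses an even-numbered link reserved for the pair
$(t,i)$. Let $\Gamma_t$ be the first open candidate, and $I_t$ its
index.

Let $\Phi$ be the set of hops in which $\Gamma_{t-1}$ is closed at time
$t$. It contains each hop independently with probability $d$. The links
reserved for step $t$ have not been examined earlier in the period, so
they are open independently with probability $U$, independently of
$\Phi$. In particular the law of $I_t$ does not depend on $t$.

Choose the $S_i$ independently at random, including each hop with
probability $\varepsilon:=u+d$. Given $\Phi$, the candidates are then
open independently, each with probability
\[
(1-\varepsilon+\varepsilon U)^{n-|\Phi|}(\varepsilon U)^{|\Phi|}
=\bar d^{\,n-|\Phi|}\,u^{|\Phi|}.
\]
Jensen's inequality, applied given $\Phi$, yields
$\tE\log I_t\le n\rho$. Fix a choice of the $S_i$ for which this holds.
Since $\sum_ii^{-1}(1+\log i)^{-2}<\infty$, we obtain
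\[
\tH(I_t)\le n\rho+2\log(1+n\rho)+C .
\]

For finite $w$, simulate the missing links with the auxiliary variable.
When the above scheme selects a missing link, report instead the open
link with the lowest number in each hop, or $\emptyset$. A unary
description of this report has a second moment that is bounded uniformly
in $w$. For fixed $\tau$ it is needed with probability tending to $0$,
so its cost vanishes as $w\to\infty$. Letting $\tau\to\infty$ proves the
bound. The last claim follows from Theorem~\ref{thm:bounds}, because
$L\to n$ as $w\to\infty$.
\end{IEEEproof}

\subsection{Lattices with slow links}

We now fix $U$ and let $d\to0$, so that $u=dU/D$ and
$\rho=d\log(1/d)+O(d)$.

\begin{theorem}\label{thm:slow}
For all $k\ge2$, $U\in(p_c,1)$ and $x\ne0$,
\[
\lim_{d\to0}\frac{r_-(x)}\rho=\lim_{d\to0}\frac{r_+(x)}\rho=1 .
\]
\end{theorem}

In the same limit the formula of \cite{AK} gives $(2+o(1))\rho$ per hop
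of the open path, since it accounts for openings as well as failures.
The scheme below reacts at once to failures on its route, but looks for
shorter routes only at times fixed in advance.

\begin{IEEEproof}
By Theorem~\ref{thm:bounds} it suffices to bound $r_+$. Fix
$\ell\in\N$. Constants $C$ may depend on $k,U,x$, and constants $C_\ell$
also on $\ell$. The scheme starts afresh every
\[
\tau:=\bigl\lceil d^{-1}(\log(1/d))^{-1/2}\bigr\rceil
\]
steps. Thus $\tau d\to0$ and $1/\tau=o(\rho)$.

\emph{One segment.} Let $g_t$ be the path $g(0,\ell x)$ in the
configuration $X_t$, and put $\sigma_1:=g_1$. For $1<t\le\tau$, keep
$\sigma_t:=\sigma_{t-1}$ if this path is open at time $t$ and has the
same initial and final node as $g_t$. Otherwise set $\sigma_t:=g_t$, and
call this event $A_t$. Then $\sigma_t$ is always open and has the same
ends as $g_t$.

For $y\in\{0,\ell x\}$, the nodes listed before $y^*$ at time $t$ have
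finite clusters. Let $F_t$ be the set of links incident with all these
clusters. By (P1), $\tE|F_t|\le C$.

Say that a link \emph{flips} if its states at times $t-1$ and $t$
differ. If $y^*$ changes between these times, then a link of
$F_{t-1}\cup F_t$ flips. Indeed, whichever value of $y^*$ comes first in
the list has an infinite cluster at one of the two times and a finite
cluster at the other. Each link flips with probability at most $Cd$
given $X_1,\dots,X_{t-1}$, and by reversibility also given $X_t$.
Therefore
\begin{equation}\label{change}
\tP[A_t]\le d\,\bigl(\tE|\sigma_{t-1}|+C\bigr).
\end{equation}

For a path $\sigma$ starting at $y$, put $s(\sigma):=1+|y|+|\sigma|$.
The path lies in the ball $B(s(\sigma))$ about $0$, and has a
description of length $Cs(\sigma)$. Let $S_t$ be the least integer with
$S_t\ge s(g_t)$ and $F_t\subset B(S_t)$. By (P1), all its moments are
finite, and they do not depend on $d$.

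Let $N_t(r)$ be the number of links in $B(r)$ that flip. If $S\ge1$ is a
function of $X_1,\dots,X_{t-1}$, or a function of $X_t$, then
\begin{equation}\label{flips}
\tE[S^jN_t(S)]\le Cd\,\tE S^{j+k}.
\end{equation}
On $A_t$ we have $N_t(S)\ge1$ for the largest $S$ among
$s(\sigma_{t-1})$, $S_{t-1}$ and $S_t$. If
$s(\sigma_t)>s(\sigma_{t-1})$, then $A_t$ occurs and the largest is one
of the last two. Hence
\[
s(\sigma_t)^{k+1}\le s(\sigma_{t-1})^{k+1}
+S_{t-1}^{k+1}N_t(S_{t-1})+S_t^{k+1}N_t(S_t).
\]
By \eqref{flips}, $\tE\,s(\sigma_t)^{k+1}\le C_\ell(1+\tau d)\le C_\ell$
for $t\le\tau$. Applying \eqref{flips} with $j=1$ to each of the three
variables now gives $\tE[S_t;A_t]\le C_\ell d$. In particular
\[
\tE|\sigma_t|\le\tE|g_1|+C_\ell\tau d .
\]
Together with \eqref{change}, these bounds show that, as $d\to0$,
\begin{equation}\label{segment}
\tH(\sigma_1,\dots,\sigma_\tau)
\le C_\ell+\sum_{t=2}^\tau\bigl(h(\tP[A_t])+C\,\tE[S_t;A_t]\bigr)
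\le\tau\rho\,\bigl(\tE|g_1|+C+o(1)\bigr).
\end{equation}

\emph{The whole route.} Let $j:=\lfloor n/\ell\rfloor$. Run the above
construction between $i\ell x$ and $(i+1)\ell x$ for $0\le i<j$, and
append the current path $g(j\ell x,nx)$. When $0$ and $nx$ both lie in
$\cC$, these paths form an open walk from $0$ to $nx$. We then obtain
$\Gamma_t$ by erasing its loops. At all other times $\Gamma_t$ is a
shortest open route, or $\emptyset$.

For each $t$ we describe which case occurs, the appended path, and in
the second case $\Gamma_t$ itself. By (P1) this costs at most
$C_\ell\tau$ per period, uniformly in $n$. The histories of the $j$
segments are needed only if $0,nx\in\cC$ at some time of the period. A
node can join $\cC$ only when a link incident with its finite cluster
flips. So this event has probability at most $\tP[0,nx\in\cC]+C\tau d$.
Lemma~\ref{lem:erg} and \eqref{segment} give
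\[
\limsup_{n\to\infty}\frac{\sR_n}n
\le\bigl(\theta^2+o(1)\bigr)\,\rho\;
\frac{\tE|g(0,\ell x)|+C+o(1)}\ell .
\]
Divide by $\theta^2\mu(x)\rho$ and use \eqref{Ln}. Letting first
$d\to0$ and then $\ell\to\infty$ completes the proof.
\end{IEEEproof}

\subsection{Lattices with memoryless links}

For memoryless links, $\rho=\log(1/U)$ is the information contained in
the statement that one given link is open. Attaining $\rho$ thus means
that the shape of the route costs nothing extra.

\begin{theorem}\label{thm:fast}
Let $u+d=1$ and $U\in(p_c,1)$.
\begin{itemize}
\item[(i)] If $x$ has at least three non-zero coordinates, there is a
$U_0=U_0(k,x)<1$ such that $r_-(x)=r_+(x)=\rho$ for $U>U_0$.
\item[(ii)] If $k=2$, or if $U<\vec p_c$, then $r_-(x)>\rho$ for every
$x\ne0$.
\item[(iii)] If $k=2$, $x=(1,1)$ and $D$ is small enough, then, with
absolute constants,
\[
\exp\Bigl(-\frac CD\Bigr)\le r_-(x)-\rho\le r_+(x)-\rho
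\le\exp\Bigl(-\frac c{D\log^2(1/D)}\Bigr).
\]
\end{itemize}
\end{theorem}

We need three lemmas, whose proofs are postponed to the appendices. The
first turns random paths that seldom meet into a routing scheme.

\begin{lemma}\label{lem:list}
Let $x\ne0$ have non-negative coordinates. There are $D_0,C>0$,
depending only on $k$ and $x$, such that the following holds for
$D\le D_0$ and $\ell\ge2$. Let $\gamma,\gamma'$ be independent copies of
a random oriented path from $0$ to $\ell x$. Put
$W:=\tE\,U^{-|\gamma\cap\gamma'|}$, where $|\gamma\cap\gamma'|$ counts
the common links. Then
\[
r_+(x)\le\log\frac1U+C\,(\log\ell)\sqrt{\frac{\log(2W)}\ell}.
\]
\end{lemma}

The second supplies such paths in the plane.

\begin{lemma}\label{lem:path}
For $K\ge2$ there is a random oriented path from $(0,0)$ to
$(2^{K-1},2^{K-1})$ with the following property. The number $J$ of
interior nodes that it shares with any fixed oriented path from $(0,0)$
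satisfies, with an absolute constant $C$,
\[
\tE\binom Jr\le(CK\log^2K)^r,\qquad r\in\N .
\]
\end{lemma}

The third says that, in the plane, a long path which is forced to be
open changes the statistics of its surroundings.

\begin{lemma}\label{lem:test}
Let $k=2$, $U\in(1/2,1)$ and $\varepsilon\in(0,1)$. There are an integer
$m\le\exp(C_\varepsilon/D)$ and an increasing event $A$, depending on
the links in $[-2m,2m]^k$, such that
\[
\tP[A]\le\varepsilon,\qquad\tP[A\mid\sigma\text{ is open}]\ge1/2
\]
for every monotone path $\sigma$ of $m$ links that starts in $[-m,m]^k$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fast}]
\emph{Part (i).} By symmetry, assume that all coordinates of $x$ are
non-negative and that $x_1,x_2,x_3\ge1$. Benjamini, Pemantle and Peres
\cite[Theorem~1.3 and its proof]{BPP} construct a random infinite
oriented path from $0$ in $\Z^3$ such that the number $J$ of common
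nodes of two independent copies satisfies $\tE e^{cJ}<\infty$.

Take the first $\ell$ steps of this path, conditioned on their most
likely endpoint. That endpoint has probability at least $(\ell+1)^{-2}$.
Concatenate three independent copies, permuting the coordinates
cyclically from one to the next. The result ends at $(\ell,\ell,\ell)$
and satisfies $\tE e^{cJ}\le C(\ell+1)^{12}$.

After every third step, insert a fixed oriented path with displacement
$x-(1,1,1,0,\dots,0)$. The new path ends at $\ell x$, and two copies
share at most $|x|J$ links. If $U^{-|x|}\le e^c$, then
$W\le C(\ell+1)^{12}$. For $D\le D_0$, Lemma~\ref{lem:list} with
$\ell\to\infty$ gives $r_+\le\rho$. Theorem~\ref{thm:bounds} gives
$r_-\ge\rho$.

\emph{The upper bound in (iii).} Apply Lemma~\ref{lem:path} with
$K:=\lfloor c/(D\log^2(1/D))\rfloor$ and $c$ small. Two copies of the
path share at most $J+1$ links, so
\[
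W\le U^{-1}\sum_{r\ge0}(D/U)^r\,\tE\binom Jr\le4 .
\]
Lemma~\ref{lem:list} gives $r_+-\rho\le CK2^{-K/2}$, as required.

\emph{Part (ii).} Assume by symmetry that $x_1\ge1$, and write
$\mu=\mu(x)$. We shall fix $\varepsilon$ in terms of $k$ and $\mu$. For
$k=2$, take $m$ and $A$ from Lemma~\ref{lem:test}. For $U<\vec p_c$, let
$A$ be the event that some open monotone path of $m$ links starts in
$[-m,m]^k$. By (P3), it has the same properties if $m$ is large. For
$n\ge5m$ put
\[
M:=\Bigl\lfloor\frac n{5m}\Bigr\rfloor\ge\frac n{10m},\qquad
\alpha:=\frac{U^m}{320m},\qquad
\delta:=\frac\alpha{2\max\{1,\rho\}} .
\]
For $z\in\Z^{k-1}$, let $A_{j,z}$ be the translate of $A$ by $(5mj,mz)$.
Events with different $j$ depend on disjoint sets of links.

Given a route $\gamma$ and $0\le j<M$, let $\sigma_j$ consist of the $m$
links that follow the first visit of $\gamma$ to the hyperplane
$y_1=5mj$. Choose $z_j$ so that $\sigma_j$ starts in
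$(5mj,mz_j)+[0,m)^k$. If $|\gamma|\le2\mu n$, then
\[
z_0=0,\qquad\sum_j|z_j-z_{j-1}|\le(20\mu+k)M .
\]
At most $e^{CM}$ sequences satisfy these two conditions, where
$C=C(k,\mu)$. For each of them, at least $M/8$ of the events $A_{j,z_j}$
occur with probability at most $2^M\varepsilon^{M/8}$.

Let $G$ be the event that this happens for none of these sequences, and
that no open route is shorter than $(\mu-\delta)n$. Fix $\varepsilon$
with $2e^C\varepsilon^{1/8}<1$. Then $\tP[G]\to1$, by the union bound,
(P1) and (P2). We claim that every route satisfies
\begin{equation}\label{atom}
\tP[\gamma\text{ is open},\,G]\le U^{(\mu+\delta)n}.
\end{equation}
This is clear unless $(\mu-\delta)n\le|\gamma|<(\mu+\delta)n$. In that
range it suffices to show that
$\tP[G\mid\gamma\text{ is open}]\le e^{-\alpha n}$, since
$e^{-\alpha}\le U^{2\delta}$. Condition on $\gamma$ being open. There
are two cases.
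\begin{itemize}
\item[(a)] At least $M/2$ of the $\sigma_j$ are monotone. The
corresponding events $A_{j,z_j}$ are independent. Each has probability
at least $1/2$, because $A$ is increasing. By Hoeffding's inequality,
fewer than $M/8$ of them occur with probability at most
$e^{-M/32}\le e^{-\alpha n}$.
\item[(b)] At least $M/2$ of the $\sigma_j$ are not monotone. Join the
ends of each by a fixed monotone path, which is shorter by at least two
links. These shortcuts are disjoint, and each is open with probability
at least $U^m$. By the Chernoff bound, at least $U^mM/4$ of them are
open, except with probability $e^{-U^mM/16}\le e^{-\alpha n}$. They then
save at least $U^mM/2>2\delta n$ links, so $G$ fails. (Such
modifications go back to \cite{vdBK}.)
\end{itemize}
This proves \eqref{atom}.

Now take any scheme. Condition on $X_1,\dots,X_{t-1}$ and on the
auxiliary variable. This fixes $\Gamma^{t-1}$ and leaves the law of
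$X_t$ unchanged. Let $G'$ be the event that, at time $t$, $G$ holds and
a route is open. By \eqref{atom}, each value that the pair
$(\Gamma_t,\mathbf 1_{G'})$ takes on $G'$ has probability at most
$U^{(\mu+\delta)n}$. Hence
\[
\tH(\Gamma_t\mid\Gamma^{t-1})\ge\tP[G']\,(\mu+\delta)\,n\rho-\log2 .
\]
By \eqref{Ln}, we conclude that $r_-(x)\ge\rho\,(1+\delta/\mu)$.

\emph{The lower bound in (iii).} Here $\mu=2$ by (P2), so $\varepsilon$
is an absolute constant. Repeat the argument with $\alpha:=1/(320m)$ and
$\delta:=\alpha/2$. Case (b) cannot occur, since it forces
$|\gamma|\ge2n+M>(2+\delta)n$. Thus
$r_--\rho\ge\rho\delta/2\ge cD/m\ge e^{-C/D}$.
\end{IEEEproof}

\section{Conclusion}

In a network of independent Markov links, the information needed to know
an open route is proportional to the mean length of the shortest one,
with bounds that do not depend on the topology. For $u+d\le1$ the best
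possible cost per hop is given by \eqref{rho}. Supercritical lattices
reach this cost to leading order when the links are slow. When the links
are memoryless and fail rarely, it is reached exactly in directions that
span at least three dimensions, but not in the plane.

We have not determined the cost on a lattice at intermediate speeds. It
would also be of interest to know how much must be added when the link
states are collected by a distributed protocol with finite propagation
speed.

\appendices

\section{Proof of Lemma~\ref{lem:list}}

We build a list of paths that contains an almost open one, and then
repair that path. The first step combines the second moment method, as
used in \cite{BPP}, with the blowing-up idea of \cite{AGK}.

Let $N:=\ell|x|$, and draw $M:=\lceil U^{-N}\rceil$ independent copies
of $\gamma$. The number $Z$ of open copies satisfies $\tE Z\ge1$ and
\[
\tE Z^2\le\tE Z+W(\tE Z)^2\le2W(\tE Z)^2 .
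\]
Hence $\tP[Z>0]\ge1/(2W)$. Fix a list of $M$ paths for which this bound
holds. Let $\gamma_0$ be the first listed path with the fewest closed
links, and let $f$ be their number.

Group the links into layers according to the coordinate sum of their
lower end. Every listed path uses one link in each of $N$ layers, so
changing one layer changes $f$ by at most $1$. The bounded differences
inequalities \cite{BLM} give $\operatorname{Var}f\le N/4$ and
\[
\frac1{2W}\le\tP[f=0]\le e^{-2(\tE f)^2/N}.
\]
Thus $\tE f^2\le N\log(2W)$.

Call two links \emph{adjacent} if they lie on a common unit square. For
a path $\gamma$, let $B(\gamma)$ be the union of those clusters of
closed links, in this adjacency, that contain a link of $\gamma$. A
given link belongs to at most $C^s$ connected sets of $s$ links. For
small $D_0$ the cluster sizes therefore have exponential tails,
uniformly in $D\le D_0$. So the size $S$ of the largest cluster that
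meets $[0,N]^k$ satisfies $\tE S^2\le C\log^2\ell$.

Describe $Y_0:=(\gamma_0,B(\gamma_0))$ by the index of $\gamma_0$, the
number $f$, the positions of the closed links, and their clusters. By
the Cauchy--Schwarz inequality,
\begin{align}
\tH(Y_0)&\le\log M+\log(N+1)+\tE[f(\log N+CS)]\notag\\
&\le N\log\frac1U+C\,(\log\ell)\sqrt{N\log(2W)}.\label{block}
\end{align}

Apply this construction to $\lfloor n/\ell\rfloor$ consecutive segments,
and add a fixed oriented path for the remainder. We obtain a path
$\gamma$ from $0$ to $nx$ and a finite set $B=B(\gamma)$. Let $O$ be the
set of links outside $B$ that lie on $\gamma$ or are adjacent to a link
of $B$. All links of $O$ are open.

We claim that $O$ contains a route whenever some route $\sigma$ is open.
The argument follows Tim\'ar \cite{Timar}. Modulo $2$, the cycle
$\gamma+\sigma$ is a finite sum of unit squares. Let $\Sigma_1$ be the
sum of those squares that contain a link of $B$, and $\Sigma_2$ the sum
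of the others. Then
\[
\gamma+\Sigma_1=\sigma+\Sigma_2 .
\]
The left side lies in $O\cup B$, and the right side avoids $B$. This set
of links therefore lies in $O$. Its only nodes of odd degree are $0$ and
$nx$, so it contains a route.

At each time we may thus choose the route as a function of $(\gamma,B)$,
and describe this pair only when $0\leftrightarrow nx$. The remainder
costs $O(\ell)$, uniformly in $n$. By Lemma~\ref{lem:erg}, \eqref{Ln}
and $\mu(x)\ge|x|$, we get $r_+(x)\le\tH(Y_0)/N$. The lemma follows from
\eqref{block}. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:path}}

Like H\"aggstr\"om and Mossel \cite{HM}, we give the path a random slope
on every dyadic scale. With equal amplitudes, \cite{ACHZ} obtains
intersection tails on the scale $K^2$, which is too weak for our
purpose. We use unequal amplitudes and estimate all meeting times
jointly.

\emph{The path.} Let $N:=2^K$. For $0\le j<K$, let $b_j$ be the largest
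power of $2$ that divides $j+1$. Put
\[
b:=2\sum_jb_j\le CK\log K,\qquad a_j:=b_j/b .
\]
Then $\sum_ja_j=1/2$ and $a_j\ge1/b$. Moreover, any $q$ consecutive
levels $j$ include one with $a_j\ge q/(2b)$.

The \emph{knots} of level $j$ are the multiples of $2^j$. For
$0<i<N/2^j$, define the hat function
\[
\psi_{j,i}(t):=a_j\max\{0,\,2^j-|t-i2^j|\},
\]
and let $\zeta_{j,i}$ be independent and uniform on $[-1/2,1/2]$. Set
\[
F(t):=t/2+\sum_{j,i}\zeta_{j,i}\,\psi_{j,i}(t).
\]
Level $j$ contributes a slope of modulus at most $a_j$, so
$0\le F'\le1$. Also $F(0)=0$ and $F(N)=N/2$. Hence
$(\lfloor F(t)\rfloor,\,t-\lfloor F(t)\rfloor)$, $0\le t\le N$, is an
oriented path with the required ends.

For $T\subset\{1,\dots,N-1\}$ with $|T|=r$, let $V(T)$ be the volume of
the parallelepiped spanned by the vectors
$\Psi(t):=(\psi_{j,i}(t))_{j,i}$, $t\in T$. Level $0$ shows that
$V(T)>0$; we set $V(\emptyset):=1$.

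Ball \cite{Ball} proved that a central section of codimension $r$ of a
unit cube has volume at most $2^{r/2}$. By the Brunn--Minkowski
inequality, parallel sections are no larger. The density of
$(F(t))_{t\in T}$ is therefore at most $2^{r/2}/V(T)$, and so
\begin{equation}\label{ball}
\tE\binom Jr\le2^{r/2}\sum_{|T|=r}\frac1{V(T)} .
\end{equation}

\emph{Removing one point.} Let $\bar T:=T\cup\{0,N\}$. Suppose that
$t\in T$ and $s\in\bar T$ are consecutive points at distance $\Delta$,
and that the neighbouring gaps have length at least $\Delta$. Let
$R\ge\Delta$ be the distance from $s$ to $\bar T\setminus\{s,t\}$. We
claim that
\begin{equation}\label{remove}
\frac{V(T)}{V(T\setminus\{t\})}\ge
\frac{c\,\Delta}b\Bigl(1+\log_2\frac R\Delta\Bigr).
\end{equation}
The left side is the distance from $\Psi(t)$ to the span of the other
vectors. It is thus at least $|\phi(t)|/\|v\|_2$ for every non-zero
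$v$ such that $\phi=\sum v_{j,i}\psi_{j,i}$ vanishes on
$T\setminus\{t\}$.

If $R\le64\Delta$, choose $j$ with
$2^j\le\max\{1,\Delta/2\}<2^{j+1}$. Let $\phi$ be the hat of level $j$
at the knot nearest to $t$. It vanishes on $\bar T\setminus\{t\}$, and
$\phi(t)\ge\Delta/(8b)$.

If $R>64\Delta$, at least $\frac12\log_2(R/\Delta)$ levels satisfy
$\Delta\le2^j\le R/4$. Choose one of them with
$a_j\ge\log_2(R/\Delta)/(4b)$. Give the hat at each knot $y\in[0,N]$
with $|y-s|<2^{j+1}$ the coefficient $(y-s)/2^j$. No hat at $0$ or $N$
is needed, since such a knot either equals $s$ or has distance at least
$R$ from it. Then $\|v\|_2\le4$, and $\phi(y)=a_j(y-s)$ for all
$y\in[0,N]$ within distance $2^j$ of $s$. Furthermore $\phi$ vanishes at
distance $R$ or more from $s$. So $\phi$ vanishes on $T\setminus\{t\}$
and $|\phi(t)|=a_j\Delta$. This proves \eqref{remove}.

\emph{Summation.} Let $\Delta_1,\dots,\Delta_{r+1}$ be the gaps of
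$\bar T$ from left to right, and put $\Delta_{r+2}:=\infty$. Let $i$ be
the first index with $\Delta_i\le\Delta_{i+1}$. Let $t$ be the right end
of this gap, or its left end if $i=r+1$, and let $s$ be the other end.
Then \eqref{remove} applies. Remove $t$, and repeat until $T$ is empty.
This produces indices $i_1,\dots,i_r$.

A removal with index $i$ leaves the first $i-2$ gaps unchanged, and
these are strictly decreasing. Hence $i_{p+1}\ge i_p-2$. Since also
$i_p\le r+2-p$, the numbers $i_p+3p$ increase strictly and lie in
$\{1,\dots,3r+2\}$. There are thus at most $32^r$ index sequences.

The set $T\setminus\{t\}$ and the index $i$ determine $s$ and $R$.
Together with $\Delta$ they determine $T$. Moreover
\[
\sum_{\Delta=1}^R\frac b{\Delta\,(1+\log_2(R/\Delta))}\le Cb\log K .
\]
By \eqref{remove} and induction on $r$, the sets with a given index
sequence contribute at most $(Cb\log K)^r$ to the sum in \eqref{ball}.
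This proves the lemma. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:test}}

The Gaussian analogue of the detection step is due to Chatterjee and
Zeitouni \cite{CZ}. We use their weights in a multilinear statistic of
the kind introduced by Berger and Lacoin \cite{BL}. We first consider
oriented paths only. Write $\tP_\sigma$ for the law conditioned on
$\sigma$ being open, and put $\eta:=\varepsilon/16$.

\emph{The statistic.} Label the link $e$ with midpoint $(y_1,y_2)$ by
its layer $t(e):=y_1+y_2$ and its height $v(e):=y_1-y_2$. Along an
oriented path the layer increases by $1$ and the height changes by at
most $1$. Put
\[
\beta:=\sqrt{D/U}\le1,\qquad b:=\lceil e^{12/\beta^2}\rceil,\qquad
\Lambda:=\sum_{s=1}^b\frac1s\ge\frac{12}{\beta^2}.
\]
Let $w(e,e'):=1/s$ if $s:=t(e')-t(e)\in\{1,\dots,b\}$ and
$|v(e')-v(e)|\le s$. Otherwise let $w(e,e'):=0$. Then
\begin{equation}\label{weights}
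\sum_{e'}w(e,e')^2\le3\Lambda\le(\beta\Lambda)^2/4 .
\end{equation}

The variables $\xi_e:=(X_1(e)-U)/\sqrt{UD}$ have mean $0$ and variance
$1$, and equal $\beta$ on open links. For $q\in\N$, set $m:=(qb)^316^q$
and
\[
Y_{e_0}:=\xi_{e_0}\sum_{e_1,\dots,e_q}\prod_{i=1}^q
w(e_{i-1},e_i)\,\xi_{e_i},\qquad
Q:=\sum_{e\subset[-2m,2m]^2}Y_e .
\]
We call $(e_0,\dots,e_q)$ a \emph{chain} if its weight is non-zero.
Under $\tP$ the monomials of different chains are orthonormal. Hence
$\tE Q=0$ and $\tE Q^2\le Cm^2(3\Lambda)^q$.

Under $\tP_\sigma$, only chains inside $\sigma$ contribute to the mean.
As $m\ge2qb$,
\[
\tE_\sigma Q\ge\tfrac12m\beta(\beta\Lambda)^q=:Q_0 .
\]

\emph{The variance under $\tP_\sigma$.} Classify the chains in $Y_e$ by
the set $I:=\{i\ge1:e_i\in\sigma\}$ and by the increments
$s_i:=t(e_i)-t(e_{i-1})$, $i\in I$. The path $\sigma$ has at most one
link in each layer. Within a class, a chain is therefore determined by
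its links outside $\sigma$, and the monomials are orthogonal. By
\eqref{weights}, the sum over the class has $L^2(\tP_\sigma)$-norm at
most
\[
(3\Lambda)^{(q-|I|)/2}\prod_{i\in I}\frac\beta{s_i}.
\]
Summing over the classes gives
\[
\|Y_e\|_2\le(\beta\Lambda+\sqrt{3\Lambda})^q\le(2\beta\Lambda)^q .
\]

Call $e$ \emph{near} if some chain starting at $e$ meets $\sigma$. The
near links occupy at most $2m$ layers, with at most $4qb$ in each. The
variables $Y_e$ and $Y_{e'}$ are independent if $|t(e)-t(e')|>qb$. So
the sum over the near links has variance at most
$Cm(qb)^3(2\beta\Lambda)^{2q}$. The sum over the other links has the
same law as under $\tP$, and variance at most $Cm^2(3\Lambda)^q$.

Under both $\tP$ and $\tP_\sigma$ we therefore have
\[
\frac{\operatorname{Var}Q}{Q_0^2}\le
\frac C{\beta^2}\Bigl(4^{-q}+\frac{(qb)^34^q}m\Bigr)
=\frac{2C}{\beta^24^q}.
\]
Take the least $q$ for which the right side is at most $\eta/4$. Then
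$\log m\le C_\varepsilon/D$. By Chebyshev's inequality, the event
$\{Q>Q_0/2\}$ has probability at most $\eta$ under $\tP$, and at least
$1-\eta$ under every $\tP_\sigma$.

\emph{An increasing event.} Let $\tP'$ be any mixture of the
$\tP_\sigma$. Its density with respect to $\tP$ is an increasing
function of the links in $[-2m,2m]^2$. The event that this density
exceeds $1$ is thus increasing. It maximises $\tP'-\tP$ among all
events, so it achieves a difference of at least $1-2\eta$.

By the minimax theorem for finite games, some convex combination $\phi$
of indicators of such increasing events satisfies
$\tE_\sigma\phi-\tE\phi\ge1-2\eta$ for all $\sigma$. The increasing
event $\{\phi>1/2\}$ then has probability at most $4\eta$ under $\tP$,
and at least $1-4\eta$ under every $\tP_\sigma$. Every monotone path is
a reflection of an oriented one, so the union $A$ of the four
reflections of this event has the stated properties.
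\hfill$\blacksquare$

\end{document}
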